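# Provably inheriting the coverage of an unknown data distribution with a competitive ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee against over-optimization promises to match every policy that the data covers. Existing algorithms obtain one by knowing the data distribution $\pi_{\rm data}$, by assuming that the policy class contains exact solutions of planning problems, or by searching an exponentially large response space. We show that the coverage of $\pi_{\rm data}$ can itself be learned, even when $\pi_{\rm data}$ cannot. For any finite class $\Pi$ and any $\pi_{\rm data}$, we learn from unlabeled samples a mixture of models $q$ such that
$$\mathbb E_{\pi_{\rm data}}\big[\min\{\pi/q,\,M\}\big]\le 1+\varepsilon\qquad\text{for all }\pi\in\Pi .$$
The sample size is $\widetilde O(\varepsilon^{-4}M\log|\Pi|)$. It is optimal in $M$ and $\log|\Pi|$ up to logarithms and does not depend on the response length. The number of supervised training runs is polynomial and does not depend on $|\Pi|$.

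This has two consequences. Offline preference optimization attains single-policy concentrability in oracle-polynomial time, with unknown $\pi_{\rm data}$, a realizable reward and an arbitrary policy class. With one batch of fresh feedback, no realizability of any kind is needed, even in multi-turn environments.

## 1 Introduction

Preference optimization methods such as DPO (Rafailov et al., 2023) can keep improving their training loss while their generations get worse (Gao et al., 2023). The accepted certificate against this *over-optimization* is a single-policy concentrability bound: the learned policy competes with each comparator, at a cost set only by how well the data covers that comparator.

When $\pi_{\rm data}$ is known, it serves two purposes. Its density tells the learner which responses to distrust, and its samples tell the learner where to look for good ones. In practice the data often comes from people or closed models, and $\pi_{\rm data}$ can be neither evaluated nor sampled at a new prompt.

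Barla et al. (2026) address this setting with `PEPO`, which trains policies on disjoint shards and takes their pointwise minimum. Their analysis is tabular, so its sample complexity is polynomial in the number of responses. They ask whether one can handle general policy classes, drop the assumption that the class contains the optimal policy, and output a parametric policy. They also ask whether ensembles can help exploration.

For a general class, pessimism over a confidence set of rewards settles what to distrust, at least statistically (Zhan et al., 2023). It does not say how to *find* a good covered policy. Imitating the data does not solve this either. A small model may be unable to represent most of what its teacher does, and its best likelihood fit can then miss a well-covered policy entirely.

> **Question.** Given only samples from an arbitrary $\pi_{\rm data}$, can we efficiently build a policy that covers every member of $\Pi$ as well as $\pi_{\rm data}$ does?

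We give a positive answer with `CEPO` (*Competitive Ensemble based Policy Optimization*). Its models compete for shares of the likelihood of each data point, and each pays a price to enter. The competition is repeated on logarithmically many disjoint shards at slowly rising prices.

**Theoretical contribution.** Theorem 3.1 shows that the resulting mixture inherits the coverage of $\pi_{\rm data}$, with a constant arbitrarily close to the optimal value $1$. We apply it twice.

- *Offline preferences* (Theorem 3.3). After one batch of unlabeled generations, `CEPO` competes with every $\pi\in\Pi$ at rate $\widetilde O(\sqrt{C^\pi/N})$, where $C^\pi$ is the concentrability of $\pi$. It is not told $C^\pi$, and it outputs ordinary members of $\Pi$. This rate was already known to be statistically attainable. The new part is a polynomial reduction to supervised training for an arbitrary $\Pi$.
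- *One batch of fresh feedback* (Theorem 3.4). `CEPO` competes with every covered $\pi\in\Pi$ without a model of the reward, the data distribution or the environment.

To our knowledge, these are the first such reductions that need neither knowledge of $\pi_{\rm data}$ nor an expressivity condition on $\Pi$.

**Paper Organization.** Section 2 fixes the setting. Section 3 gives the algorithm, its guarantees and the main steps of the analysis. Section 4 discusses related work. The appendices contain the full proofs.

## 2 Preliminaries

Prompts lie in a countable set $\mathcal X$ and are drawn from an unknown $\nu_0$. Responses lie in a finite set $\mathcal A$. A response is a whole token sequence, so $\log|\mathcal A|$ is proportional to its length.

For $z=(x,a)$ we write $\pi(z)=\pi(a|x)$. The symbols $\mathbb P_\pi$ and $\mathbb E_\pi$ refer to $x\sim\nu_0$, $a\sim\pi(\cdot|x)$. We abbreviate $P=\mathbb P_{\pi_{\rm data}}$ and $Pf=\mathbb E_{\pi_{\rm data}}[f]$. The uniform policy is $u\equiv1/|\mathcal A|$.

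The class $\Pi$ is any finite set of policies. A model stored in $d$ bits has $\log|\Pi|\le d$. Given a reward $r^\star$ with values in $[0,R]$, where $R\ge1$, and a parameter $\beta\ge0$, the objective is
$$J_\beta(\pi)=\mathbb E_\pi[r^\star-r_\pi],\qquad r_\pi:=\beta\log(\pi/\pi_{\rm ref}).$$
Whenever $J_\beta$ appears, we make the usual assumption that $|r_\pi|\le R$ on $\Pi$. For $\beta=0$ we set $r_\pi=0$, and the assumption is void. Note that $J_\beta\in[-R,R]$ on $\Pi$.

**Preference data.** A triple $(X,A^+,A^-)$ is generated by drawing $X\sim\nu_0$ and two independent responses $a,b\sim\pi_{\rm data}(\cdot|X)$. Response $a$ wins with probability $\sigma(\Delta_{r^\star}(X,a,b))$, where $\sigma$ is the sigmoid and $\Delta_r(x,a,b)=r(x,a)-r(x,b)$. Picking one of the two responses by a fair coin turns a triple into a sample from $P$.

**Coverage.** The single-policy concentrability coefficients are
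$$C^\pi=\mathbb E_\pi\Big[\frac{\pi}{\pi_{\rm data}}\Big],\qquad C^\pi_\infty=\sup_z\frac{\pi(z)}{\pi_{\rm data}(z)},\qquad 1\le C^\pi\le C_\infty^\pi .$$

**Computational model.** A *training run* takes finitely many pairs $z_i$ and explicit functions $\psi_i$, and returns a maximizer of $\sum_i\psi_i(\pi(z_i))$ over $\Pi$. The returned policy can be sampled and evaluated. Training runs over a reward class are defined in the same way, with functions of $\Delta_r$ at finitely many triples.

We have no other access to either class. In particular, we cannot maximize $\mathbb E_\pi[r]$ over $\Pi$ or sample from $\pi_{\rm ref}\,e^{r/\beta}$. Running times count each training run, sample and evaluation as one step.

**Limitations of likelihood training.** Let $\pi^\circ$ be deterministic, $\Pi=\{\pi^\circ,u\}$ and $\pi_{\rm data}=\frac12\pi^\circ+\frac12u$. Then $C_\infty^{\pi^\circ}\le2$. Yet maximum likelihood returns $u$ as soon as one sample disagrees with $\pi^\circ$, and $u$ covers $\pi^\circ$ only with coefficient $|\mathcal A|$.

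With infinite data, mixtures repair this. The maximizer $q^\star$ of $P\log q$ over the convex hull of $\Pi$ is the *reverse information projection*, and its optimality condition reads $P(\pi/q^\star)\le1$ for all $\pi\in\Pi$ (Li, 1999; Grünwald et al., 2024).

The empirical version fails, however. Take one prompt, let $\pi_{\rm data}$ be uniform on $\sqrt{|\mathcal A|}$ responses, and let $\Pi$ consist of $\pi_{\rm data}$ and all point masses. The maximum likelihood mixture is the empirical distribution, which misses almost all of $\pi_{\rm data}$ unless $N\gtrsim\sqrt{|\mathcal A|}$.

## 3 The algorithm

`CEPO` first builds a mixture $q$ from unlabeled data. It then generates one batch of responses from $q$ and optimizes over $\Pi$ on that fixed batch.

### 3.1 Building the ensemble by competition

Fix a truncation level $M\ge1$, an accuracy $\varepsilon\in(0,1]$ and a confidence $\delta\in(0,1)$. Set
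$$\alpha=\frac{\varepsilon}{20},\quad p=\frac\alpha M,\quad L=\Big\lceil\log_2\frac4p\Big\rceil,\quad \gamma=\frac\alpha L,\quad \kappa=\alpha\gamma p,\quad \xi=\frac\kappa L,\quad p_\ell=(1+\gamma)^{4(\ell-1)}p,$$
$$B=\Big\lceil\frac1\alpha\log\frac{|\mathcal A|}{\alpha^2}\Big\rceil,\qquad K=\Big\lceil\frac2\xi\Big\rceil,\qquad T=\Big\lceil\frac{9K^2}{\xi^2}\Big(B+2+\log\frac{2L}\delta\Big)\Big\rceil .$$
Here $L$ is the number of shards and $p_\ell$ is the entry price on shard $\ell$. For $\ell\le L+1$ we have $p\le p_\ell\le e^{4\alpha}p\le1$.

Let $h_\pi(z)$ be the largest element of $\{e^{-\alpha k}:0\le k\le B\}\cup\{0\}$ that is at most $\pi(z)$. Then
$$h_\pi\le\pi\le e^\alpha h_\pi+\alpha^2u. \tag{1}$$
For a finite list $S$ of policies, possibly with repetitions, put $h_S=\sum_{\pi\in S}h_\pi$. The *share* won by likelihood $h\ge0$ against competitors of total likelihood $F>0$ is
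$$\rho(h,F)=\frac h{h+F}.$$
Unlike the log-likelihood, the share is bounded, so memorizing a few points earns little.

The competition has $K$ seats. Each seat either enters a policy, and earns its average share, or stays out (action $\bot$) and keeps the price. All seats are drawn from one no-regret learner, given in Lemma D.1, which accesses $\Pi$ only through training runs.

> **Algorithm 1: the `CEPO` ensemble**
>
> 1. Split $N$ samples from $P$ into $L$ shards of size $n=\lfloor N/L\rfloor$. Let $\widehat P_\ell$ denote the average over shard $\ell$. Set $F_1=Mu$.
> 2. For $\ell=1,\dots,L$, start a new learner on $\Pi\cup\{\bot\}$.
>    - For $t=1,\dots,T$, make $K$ independent draws from the learner's distribution $\lambda_t$. Let $S_{\ell,t}$ list the draws other than $\bot$. Give the learner the gains
>      $$g_t(\pi)=\widehat P_\ell\,\rho(h_\pi,\,F_\ell+h_{S_{\ell,t}}),\qquad g_t(\bot)=p_\ell .$$
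>    - Set $F_{\ell+1}=F_\ell+\frac1T\sum_th_{S_{\ell,t}}$ and $s_\ell=\frac1T\sum_t|S_{\ell,t}|$.
> 3. With $W=M+\sum_\ell s_\ell$, output
>    $$q=\frac1W\Big(Mu+\frac1T\sum_{\ell,t}\sum_{\pi\in S_{\ell,t}}\pi\Big).$$

To sample from $q$, we pick one member and decode from it. There is no rejection step.

### 3.2 Learning from offline preferences

Let $\mathcal R$ be a finite class with $|\Delta_r|\le R$ that contains $r^\star$ up to a function of the prompt. The class $\Pi$ need not be related to $\mathcal R$. In the DPO parameterization one takes $\mathcal R=\{r_\pi:\pi\in\Pi\}$, and then every trained object is a policy.

Given $2N$ triples, we run Algorithm 1 on the first half. For each triple $(X_i,A_i^+,A_i^-)$ of the second half, we choose $A_{i,0}\in\{A_i^+,A_i^-\}$ by a fair coin. We also generate $m=\lceil M\rceil$ independent responses $A_{i,1},\dots,A_{i,m}\sim q(\cdot|X_i)$, which are never labeled. Define
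$$\phi_{\pi,r}(x,a,b)=\Delta_r(x,a,b)-r_\pi(x,a)+2R\in[0,4R],$$
$$\widehat U(\pi,r)=\frac1{Nm}\sum_{i=1}^N\sum_{j=1}^m\min\Big\{\frac{\pi(A_{i,j}|X_i)}{q(A_{i,j}|X_i)},M\Big\}\,\phi_{\pi,r}(X_i,A_{i,j},A_{i,0}),$$
$$\widehat{\mathcal L}(r)=-\frac1N\sum_{i=1}^N\log\sigma\big(\Delta_r(X_i,A_i^+,A_i^-)\big),\qquad \mathcal E(r)=\widehat{\mathcal L}(r)-\min_{\mathcal R}\widehat{\mathcal L}-\zeta .$$
Here $\zeta=2\Lambda'/N$ and $\Lambda'=\log(5|\Pi||\mathcal R|/\delta)$.

We then play the game with payoff
$$\Phi(\pi,\tau;r)=\widehat U(\pi,r)+\tau\,\mathcal E(r),\qquad \tau\in[0,RN],$$
for $T'=\lceil8R^2N^4(Nm+1)^2\rceil$ rounds. In round $t$, the learner of Lemma D.1 proposes a distribution over $\mathcal R$. The pair $(\pi_t,\tau_t)$ maximizes the expected payoff against it, and the learner receives the gain $-\Phi(\pi_t,\tau_t;\cdot)$. The output is a uniformly drawn checkpoint $\pi_t$.

### 3.3 Learning from one batch of fresh feedback

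Suppose instead that we can draw $Q$ independent pairs $Z_i\sim\mathbb P_q$ and observe scores $Y_i\in[0,R]$ with conditional mean $r^\star(Z_i)$. No reward class is used. Let
$$\Lambda=\log(8L|\Pi|/\delta).$$
We output the policy $\pi_{\rm out}$ that maximizes, jointly with $c\in\{1,2,4,\dots\}\cap[1,M]$,
$$\widehat V_c(\pi)=\frac cQ\bigg[\sum_{i=1}^Q\log\Big(1+\frac{\pi(Z_i)}{c\,q(Z_i)}\cdot\frac{Y_i-r_\pi(Z_i)+R}{3R}\Big)-\Lambda\bigg].$$
This is the logarithmic smoothing estimator of Sakhi et al. (2024). It takes one training run for each $c$.

### 3.4 Theoretical Guarantees

Our main result holds for every data distribution and every finite class.

**Theorem 3.1.** *Suppose that*
$$N\ge2\alpha^{-4}ML^3\Lambda=\widetilde O\big(\varepsilon^{-4}M\log(|\Pi|/\delta)\big). \tag{2}$$
*Then, with probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\mathbb E_{\pi_{\rm data}}\big[\min\{\pi/q,\,M\}\big]\le1+\varepsilon\qquad\text{for all }\pi\in\Pi. \tag{3}$$
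*The algorithm makes $\mathrm{poly}(M,1/\varepsilon,\log|\mathcal A|,\log(1/\delta))$ training runs. Each uses only pairs from the dataset and nondecreasing functions $\psi_i$. The remaining work is polynomial in these quantities and $N$.*

Inequality (3) transfers coverage from $\pi_{\rm data}$ to $q$.

**Corollary 3.2.** *If (3) holds, then every $\pi\in\Pi$ satisfies*
$$\mathbb E_\pi\big[\min\{\pi/q,M\}\big]\le(1+\varepsilon)C^\pi_\infty,\qquad \mathbb P_\pi(\pi>Mq)\le\sqrt{2C^\pi/M}.$$
*Moreover, let $\pi'$ be any policy with $\pi'\le b\pi$ for some $\pi\in\Pi$ and $b\ge1$. Then $\mathbb P_{\pi'}(\pi'>btq)\le2C_\infty^{\pi'}/t$ for all $0<t\le M$.*

*Proof.* The first bound is a change of measure. Markov's inequality gives $P(\pi>tq)\le2/t$ for $t\le M$. The second bound follows from this by Cauchy–Schwarz. The third follows by a change of measure, because $\pi'>btq$ implies $\pi>tq$. ∎

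Tail bounds of the last kind control Best-of-$N$ sampling (Chen et al., 2025). The factor $b$ does not enter the sample size.

In the next two theorems, Algorithm 1 is run with $\varepsilon=1$ and any $M\ge1$ that satisfies (2). The largest such $M$ is $\widetilde\Theta(N/\log(|\Pi|/\delta))$.

**Theorem 3.3 (offline preferences).** *The procedure of Section 3.2 runs in time $\mathrm{poly}(N,R,\log|\mathcal A|,\log(1/\delta))$. With probability at least $1-2\delta$, for all $\pi\in\Pi$,*
$$J_\beta(\pi)-\frac1{T'}\sum_{t=1}^{T'}J_\beta(\pi_t)\le40\sqrt{\frac{C^\pi e^R\Lambda'}N}+6R\sqrt{\frac{C^\pi}M}.$$
*For the largest admissible $M$, the right side is $\widetilde O\big(\sqrt{C^\pi e^R\log(|\Pi||\mathcal R|/\delta)/N}\big)$.*

A single checkpoint therefore obeys the bound on average over its index. By concavity of $J_\beta$, the uniform mixture of the checkpoints obeys it outright. Neither the bound nor the running time depends on $1/\beta$ or on how well $\pi_{\rm ref}$ covers $\pi$.

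The next result also allows comparators that are only partly covered. Let $\mathrm{Out}_C(\pi)=\sum_z\big(\mathbb P_\pi(z)-C\,P(z)\big)_+$, which vanishes when $C\ge C_\infty^\pi$.

**Theorem 3.4 (no realizability).** *For any $r^\star$ with values in $[0,R]$, with probability at least $1-2\delta$, the output $\pi_{\rm out}\in\Pi$ of Section 3.3 satisfies, for all $\pi\in\Pi$ and $C\ge1$,*
$$J_\beta(\pi)-J_\beta(\pi_{\rm out})\le3R\Big(6\sqrt{\frac{C\Lambda}Q}+\frac{4C}M+\mathrm{Out}_C(\pi)\Big).$$

Take $R=1$. To match every policy with $C_\infty^\pi\le C$ within $\eta$, it suffices to have $\widetilde O(C\log|\Pi|/\eta)$ unlabeled samples and $\widetilde O(C\log|\Pi|/\eta^2)$ scores. The latter is the usual cost of importance sampling from a *known* $\pi_{\rm data}$. A score may be the outcome of a comparison with a sample from $\pi_{\rm ref}$, so the theorem also covers win rates under arbitrary preferences.

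**Multi-turn environments.** Let $z$ be a trajectory of $H$ observations and actions, and let $\pi(z)$ be the product of the action probabilities along it. The proof of Theorem 3.1 uses nothing about $P$. The proof of Theorem 3.4 uses only that $\mathbb P_\pi(z)/\mathbb P_q(z)=\pi(z)/q(z)$, which holds when $q$ picks one member per episode. Both theorems thus hold in any stochastic, partially observed environment, with $|\mathcal A|^H$ in place of $|\mathcal A|$ and coverage measured on trajectories.

The proof of Theorem 3.1 has three steps.

**Step 1: Reaching an equilibrium on each shard.** The seats are exchangeable, and their shares sum to at most one. No-regret play then ensures that no outsider earns much more than the price, while the entrants together earn what they pay.

**Lemma 3.5.** *With probability at least $1-\delta/2$, for all $\ell\le L$ and $\pi\in\Pi$,*
$$\frac1T\sum_t\widehat P_\ell\,\rho(h_\pi,F_\ell+h_{S_{\ell,t}})\le p_\ell+\xi, \tag{4}$$
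$$p_\ell s_\ell\le\frac1T\sum_t\widehat P_\ell\,\rho(h_{S_{\ell,t}},F_\ell)+\xi. \tag{5}$$

**Step 2: From the shard to the population.** The overfitting on shard $\ell$ is governed by the average number of entrants $s_\ell$, and not by the number of models trained.

**Lemma 3.6.** *Assume (2). With probability at least $1-\delta$, inequalities (4) and (5) hold and, for all $\ell\le L$ and all finite lists $S$ from $\Pi$,*
$$P\rho(h_S,F_{\ell+1})\le(1+\gamma)\big[(p_\ell+2\kappa)|S|+\kappa s_\ell\big], \tag{6}$$
$$\widehat P_\ell\,\rho(h_S,F_\ell)\le(1+\gamma)P\rho(h_S,F_\ell)+\kappa|S|. \tag{7}$$

**Step 3: Contracting the overfitting.** We want (6) to be about $p$ for a single policy. After the first shard, the error $\kappa s_1$ can be as large as $\kappa/p$. Making that smaller than $p$ would need $N\gtrsim M^2\log|\Pi|$, and Theorem 3.3 would degrade to $N^{-1/4}$.

The key observation is that the error $\kappa s_\ell$ in (6) does not grow with $|S|$. It is one budget, shared by all future entrants. On a fresh shard with a slightly higher price, that budget pays for only a few of them, and fewer entrants overfit less.

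**Lemma 3.7.** *On the event of Lemma 3.6, $s_1\le1+1/p$ and $s_{\ell+1}\le\alpha(s_\ell+1/L)$ for $\ell<L$.*

After $L$ shards the error is negligible, while the total weight $W$ is still about $1/p$. Appendix A turns this into (3).

### 3.5 What cannot be improved

The constant and the sample size in Theorem 3.1 are essentially optimal, even when $\pi_{\rm data}\in\Pi$.

**Proposition 3.8.**

*(i) If $\pi=\pi_{\rm data}$ and $M\ge2$, the left side of (3) is at least $1$ for every policy $q$.*

*(ii) For integers $64<d\le N$, there is a class with $\log|\Pi|=d\log N$ with the following property. If $M>32N/d$, every algorithm that uses $N$ samples violates (3) for $\varepsilon=1$ with probability at least $1/7$, for some $\pi_{\rm data}\in\Pi$.*

Theorem 3.3 uses generations and a reward class, and it cannot do without either. Call an algorithm *dataset-only* if it sees $\Pi$ only by optimizing functions of the probabilities of responses in the dataset, with ties broken in a fixed order. It may make any number of such calls, read the returned policies in full, and output any policy.

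**Proposition 3.9.** *Let $0<\beta\le1/50$ and $R=2$, and let the dataset have $N\le e^{1/\beta}/100$ triples. In each case below, every algorithm has an instance on which some $\pi\in\Pi$ with $C_\infty^\pi\le2$ satisfies $\mathbb E[J_\beta(\pi)-J_\beta(\pi_{\rm out})]\ge1/6$.*

*(i) The algorithm is dataset-only, $|\Pi|=4$, and $\Pi$ contains the unconstrained maximizer of $J_\beta$.*

*(ii) The algorithm knows $\Pi$, with $|\Pi|=3$, and may generate freely, but has no reward class and no fresh feedback.*

### 3.6 Detailed comparison with earlier offline methods

| Method | Use of $\pi_{\rm data}$ | Requirement on the policies | Computation |
|---|---|---|---|
| `PEPO` (Barla et al., 2026) | samples | tabular | training runs and rejection sampling |
| $\chi^2$PO (Huang et al., 2024) | density | contain the regularized optimum | one training run |
| DPO+SFT (Liu et al., 2024) | a covered baseline | contain the Gibbs policies of a convex reward class | one training run |
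| SPAC (Ji et al., 2024) | samples | contain the exponentially tilted iterates | training runs and repeated generation |
| FREEHAND (Zhan et al., 2023) | a covered baseline | none | an exact maximin solver |
| `CEPO` | samples | none | polynomially many training runs and one generation batch |

The earlier bounds allow comparators outside the class, while Theorem 3.3 does not. Some such restriction is inherent in an efficient method for arbitrary $\Pi$. Take $\Pi=\{u\}$, let the reward single out one hidden response per prompt, and let $\pi_{\rm data}$ play that response. Matching $\pi_{\rm data}$ at a new prompt is then unstructured search over $\mathcal A$. When the optimal policy lies in $\Pi$, it is among our comparators.

## 4 Related Work

Chen et al. (2025) show that likelihood training yields good coverage, and Malladi et al. (2026) study filtered fine-tuning to improve it. The guarantees of Chen et al. concern coverage of $\pi_{\rm data}$ itself, which is informative only if the class can cover nearly all of $\pi_{\rm data}$. Theorem 3.1 has no such requirement. Foster et al. (2025) show that coverage by the sampling policy limits the running time of alignment.

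In tabular MDPs, Li et al. (2023) learn a mixture that inherits the coverage of an unknown behavior policy. For general classes, agnostic reinforcement learning can be intractable (Jia et al., 2023), even with resets to a distribution that covers the comparator's states (Krishnamurthy et al., 2025). Theorem 3.4 avoids these barriers through trajectory-level coverage. Optimistic methods such as XPO (Xie et al., 2024) need no offline data, but assume realizability and pay for the coverability of the whole class.

Inequality (3) is a truncated, finite-sample form of the optimality condition for the reverse information projection. Soft-Bayes (Orseau et al., 2017) and the algorithm of Joshi et al. (2025) control closely related quantities with a $\log|\Pi|$ dependence, but keep one weight for each member of the class. Zhong et al. (2019) use mixtures of generators for pointwise mode coverage.

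The exchangeability argument in Lemma 3.5 is borrowed from stable lotteries in committee selection (Cheng et al., 2019). Covering all policies by an oracle-built mixture goes back to Dudík et al. (2011) and Agarwal et al. (2014), whose bounds scale with the number of actions; see Marinov (2026) for recent progress. Cassel et al. (2025), Cassel and Rosenberg (2026) and Barla et al. (2026) use disjoint shards to obtain independent estimates. Our shards are instead processed in sequence. We have not seen the contraction of Lemma 3.7 elsewhere.

The game in Section 3.2 combines relative pessimism (Cheng et al., 2022; Zhan et al., 2023; Ji et al., 2024) with the solution of games by no-regret play (Freund and Schapire, 1999).

## 5 Conclusions

A data distribution that cannot be modeled can still be replaced by a known policy with the same truncated coverage of a given class. This gives oracle-efficient single-policy guarantees for general classes, with parametric outputs and without policy realizability. Two limitations remain.

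**A practical version.** Our polynomials and constants are large, we assume exact optimization of non-convex losses, and we report no experiments. It is open how few training runs suffice for (3).

**Fast rates.** For large $\beta$, rates of order $1/(\beta N)$ are known for algorithms that compute Gibbs policies exactly (Zhao et al., 2026; Ji et al., 2026). Theorem 3.3 treats arbitrary comparators in an arbitrary class and gives only the $N^{-1/2}$ rate.

## A Analysis of the ensemble

### A.1 Proof of Lemma 3.5: reaching an equilibrium

Fix $\ell$. Condition on the shard $z_1,\dots,z_n$ and on $F=F_\ell$, and write $S_t=S_{\ell,t}$.

*The gains are linear in finitely many features.* Use coordinates $(i,k)$ with $i\le n$ and $k\in\{0,\dots,B\}\cup\{\bot\}$. Represent $\pi$ by
$$v_\pi(i,k)=\mathbf 1\{\pi(z_i)\ge e^{-\alpha k}\},\qquad v_\pi(i,\bot)=0,$$
and represent $\bot$ by $v_\bot(i,k)=\mathbf 1\{k=\bot\}$. Maximizing a nonnegative linear function of these vectors takes one training run with nondecreasing step functions $\psi_i$, followed by a comparison with $\bot$.

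Let $a_k=e^{-\alpha k}$ for $k\le B$, let $a_{B+1}=0$, and let $f_i=(F+h_{S_t})(z_i)$. By telescoping, $g_t$ is the inner product with the vector whose entries are
$$\frac{\rho(a_k,f_i)-\rho(a_{k+1},f_i)}n\ \text{ at }(i,k),\qquad\frac{p_\ell}n\ \text{ at }(i,\bot).$$
This vector is nonnegative, and its squared norm is at most $2/n$. Write $g_t(\lambda_t)$ for the mean of $g_t$ under $\lambda_t$. Lemma D.1, in dimension $n(B+2)$, gives for every $\omega\in\Pi\cup\{\bot\}$
$$\frac1T\sum_tg_t(\omega)\le\frac1T\sum_tg_t(\lambda_t)+2\sqrt{\frac{B+2}T}. \tag{8}$$

*Exchangeability.* Define the surplus of the entrants,
$$\Sigma_t=\widehat P_\ell\,\rho(h_{S_t},F)-p_\ell|S_t|\le1 .$$
Condition on the rounds before $t$, which fixes $\lambda_t$. Let $h_1,\dots,h_K$ be the rounded likelihoods of the $K$ draws, with $h_\bot=0$. Let $h_0$ be that of one more independent draw. At every point $z$,
$$\mathbb E\,\frac{h_0}{F+h_0+\dots+h_K}\le\mathbb E\,\frac{h_0}{F+h_0+\dots+h_{K-1}}=\frac1K\,\mathbb E\,\rho(h_{S_t},F).$$
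Also $\lambda_t(\bot)=1-\mathbb E|S_t|/K$. It follows that
$$D_t:=g_t(\lambda_t)-p_\ell-\Sigma_t/K$$
has nonpositive conditional mean.

Since $g_t(\lambda_t)\in[0,1]$ and $p_\ell+\Sigma_t/K\in[0,2]$, we have $D_t\in[-2,1]$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/(2L)$,
$$\frac1T\sum_tD_t\le3\sqrt{\frac{\log(2L/\delta)}{2T}} .$$
By Cauchy–Schwarz, this term and the last term of (8) sum to at most $3\sqrt{(B+2+\log(2L/\delta))/T}\le\xi/K$. With $\overline\Sigma=\frac1T\sum_t\Sigma_t$, we obtain
$$\frac1T\sum_tg_t(\omega)\le p_\ell+\frac{\overline\Sigma+\xi}K\qquad\text{for all }\omega\in\Pi\cup\{\bot\}.$$

For $\omega=\bot$ this says $\overline\Sigma+\xi\ge0$, which is (5). For $\omega=\pi$ it gives (4), because $(\overline\Sigma+\xi)/K\le2/K\le\xi$. A union bound over $\ell$ completes the proof. ∎

### A.2 Proof of Lemma 3.6: from the shard to the population

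Fix $\ell$ and condition on $F_\ell$, which is independent of shard $\ell$. For lists $S$ and $S'$, with $S$ nonempty, apply Lemma D.2 to
$$f=\rho(h_S,F_\ell+h_{S'}),\qquad y=(|S|+|S'|)\Lambda .$$
There are $k|\Pi|^k$ such pairs of total length $k$. Put $\theta=|\Pi|e^{-\Lambda}=\delta/(8L)$. The total failure probability is at most
$$2\sum_{k\ge1}k\theta^k=\frac{2\theta}{(1-\theta)^2}\le\frac\delta{2L}.$$
By (2), $n\ge\alpha^{-4}ML^2\Lambda=\Lambda/(\gamma\kappa)$. So, outside the failure event, all these $f$ satisfy
$$\widehat P_\ell f\le(1+\gamma)Pf+\kappa(|S|+|S'|),\qquad Pf\le(1+\gamma)\big[\widehat P_\ell f+\kappa(|S|+|S'|)\big]. \tag{9}$$
For empty $S$ these bounds are trivial. We intersect the good events over $\ell$ with the event of Lemma 3.5. The intersection has probability at least $1-\delta$.

The first bound in (9), with $S'$ empty, is (7). For (6), note that $\rho$ is convex in its second argument and that $F_{\ell+1}$ is the average of $F_\ell+h_{S_{\ell,t}}$ over $t$. Note also that $\rho(h_S,F)\le\sum_{\pi\in S}\rho(h_\pi,F)$. Hence
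$$\begin{aligned}
P\rho(h_S,F_{\ell+1})&\le\frac1T\sum_tP\rho(h_S,F_\ell+h_{S_{\ell,t}})\\
&\le(1+\gamma)\Big[\sum_{\pi\in S}\frac1T\sum_t\widehat P_\ell\,\rho(h_\pi,F_\ell+h_{S_{\ell,t}})+\kappa(|S|+s_\ell)\Big].
\end{aligned}$$
Inequality (4) and $\xi\le\kappa$ now give (6). ∎

### A.3 Proof of Lemma 3.7: contracting the overfitting

By (5), $ps_1\le1+\xi\le1+p$.

For $\ell<L$, apply (5) and (7) on shard $\ell+1$. Then apply (6) to each list $S_{\ell+1,t}$. This gives
$$\begin{aligned}
p_{\ell+1}s_{\ell+1}&\le\xi+\kappa s_{\ell+1}+(1+\gamma)\frac1T\sum_tP\rho(h_{S_{\ell+1,t}},F_{\ell+1})\\
&\le(1+\gamma)^2\big[(p_\ell+3\kappa)s_{\ell+1}+\kappa s_\ell+\xi\big].
\end{aligned}$$
On the other hand, $\gamma p=\kappa/\alpha$ and $1/\alpha\ge3$, so
$$p_{\ell+1}\ge(1+\gamma)^2(p_\ell+2\gamma p)\ge(1+\gamma)^2\big(p_\ell+3\kappa+\kappa/\alpha\big). \tag{10}$$
Combining the two displays yields $(\kappa/\alpha)s_{\ell+1}\le\kappa s_\ell+\xi$. Since $\xi=\kappa/L$, this is the claim. ∎

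### A.4 Proof of Theorem 3.1

Work on the event of Lemma 3.6 and write $F=F_{L+1}$. Since $\alpha\le1/2$, Lemma 3.7 and induction give $s_\ell\le\alpha^{\ell-1}s_1+1/L$. This has two consequences.

First, $s_1\le2/p$ and $2^L\ge4/p$ imply $s_L\le2$. Apply (6) with $\ell=L$ and $S=(\pi)$, and then (10), which also holds for $\ell=L$:
$$P\rho(h_\pi,F)\le(1+\gamma)(p_L+4\kappa)\le p_{L+1}\le e^{4\alpha}p. \tag{11}$$

Second, since $p\le\alpha$,
$$Wp\le\alpha+\frac{1+p}{1-\alpha}+p\le1+5\alpha\le e^{5\alpha}.$$
By (1), it follows that $q\ge F/W\ge e^{-5\alpha}pF$. Also $pF\ge pMu=\alpha u$. Using (1) again,
$$\frac\pi q\le\frac{e^{6\alpha}}p\cdot\frac{h_\pi}F+\alpha e^{5\alpha}.$$
Now $M=\alpha/p$, and $\min\{y,\alpha\}\le(1+\alpha)\,y/(1+y)$ for all $y\ge0$. Therefore
$$\min\{\pi/q,M\}\le\frac{e^{7\alpha}}p\,\rho(h_\pi,F)+\alpha e^{5\alpha}.$$
By (11), the expectation under $P$ is at most
$$e^{11\alpha}+\alpha e^{5\alpha}\le e^{12\alpha}=e^{0.6\varepsilon}\le1+\varepsilon .$$

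By Lemma D.1 there are $O(LT^2)$ training runs, of the form described in Appendix A.1. The value of $T$ depends on neither $N$ nor $|\Pi|$. All remaining work is on vectors of dimension $n(B+2)$. ∎

## B Analysis of the policy optimization stage

Throughout this appendix we condition on a mixture $q$ that satisfies (3) with $\varepsilon=1$. This event has probability at least $1-\delta$. Note that $q>0$ everywhere.

### B.1 Proof of Theorem 3.3: offline preferences

Only differences of rewards matter, so we may assume $r^\star\in\mathcal R$. The left side of the claim is at most $2R$, and $R\le e^{R/2}$. We may therefore assume $\Lambda'\le N$ and consider only comparators with $C^\pi e^R\zeta\le R^2$.

*The likelihood.* We follow the standard argument (Zhang, 2006). Let
$$\mathrm{Err}(r)^2=\mathbb E\big[(\Delta_r-\Delta_{r^\star})^2(x,a,b)\big],$$
where $x\sim\nu_0$ and $a,b\sim\pi_{\rm data}(\cdot|x)$ are independent. The function $\psi(s)=\log(1+e^s)$ has $\psi''\ge e^{-R}/4$ on $[-R,R]$. So for $s,s'$ in this interval,
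$$\begin{aligned}
\sqrt{\sigma(s)\sigma(s')}+\sqrt{\sigma(-s)\sigma(-s')}&=\exp\Big(\psi\big(\tfrac{s+s'}2\big)-\tfrac{\psi(s)+\psi(s')}2\Big)\\
&\le\exp\Big(-\frac{e^{-R}(s-s')^2}{32}\Big)\le1-\frac{e^{-R}(s-s')^2}{64}.
\end{aligned}$$
The last step uses that the exponent is at most $1$ in absolute value. By independence of the triples,
$$\mathbb E\exp\Big(-\frac N2\big(\widehat{\mathcal L}(r)-\widehat{\mathcal L}(r^\star)\big)\Big)\le\exp\Big(-\frac{Ne^{-R}\,\mathrm{Err}(r)^2}{64}\Big).$$
By Markov's inequality, except with probability $|\mathcal R|e^{-\Lambda'}$, every $r\in\mathcal R$ has $\widehat{\mathcal L}(r)-\widehat{\mathcal L}(r^\star)\ge e^{-R}\,\mathrm{Err}(r)^2/32-\zeta$. Consequently
$$\mathcal E(r^\star)\le0,\qquad\mathcal E(r)\ge\frac{e^{-R}\,\mathrm{Err}(r)^2}{32}-2\zeta. \tag{12}$$

*The generated batch.* Let $U(\pi,r)$ be the mean of $\phi_{\pi,r}(x,a,b)$ for $x\sim\nu_0$, $a\sim\pi(\cdot|x)$ and $b\sim\pi_{\rm data}(\cdot|x)$. By the definitions and by Cauchy–Schwarz,
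$$U(\pi,r^\star)=J_\beta(\pi)-Pr^\star+2R,\qquad|U(\pi,r)-U(\pi,r^\star)|\le\sqrt{C^\pi}\,\mathrm{Err}(r). \tag{13}$$
The mean of $\widehat U(\pi,r)$ is obtained from $U(\pi,r)$ by replacing the weights $\pi(a|x)$ with $\min\{\pi,Mq\}(a|x)$. Since $0\le\phi_{\pi,r}\le4R$, Corollary 3.2 places this mean between $U(\pi,r)-4R\sqrt{2C^\pi/M}$ and $U(\pi,r)$.

Given all pairs $(X_i,A_{i,0})$, the $Nm$ summands of $\widehat U$ are independent. They lie in $[0,4RM]$ and have second moments at most $16R^2M$. As $m\ge M$, Bernstein's inequality bounds the deviation of $\widehat U$ from its conditional mean by
$$4R\Big(\sqrt{\frac{2\Lambda'}N}+\frac{2\Lambda'}{3N}\Big),$$
except with probability $2e^{-\Lambda'}$.

The conditional mean is an average of $N$ independent variables in $[0,4R]$. Hoeffding's inequality bounds its deviation by $4R\sqrt{\Lambda'/(2N)}$, except with probability $2e^{-\Lambda'}$.

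Put $\eta=12R\sqrt{\Lambda'/N}$. By a union bound, with probability at least $1-\delta$, (12) holds and, for all $\pi\in\Pi$ and $r\in\mathcal R$,
$$U(\pi,r)-6R\sqrt{C^\pi/M}-\eta\le\widehat U(\pi,r)\le U(\pi,r)+\eta. \tag{14}$$
The upper bound needs no coverage, because truncation can only lower the estimate.

*The game.* Represent $r$ by the vector in $[0,1]^d$, with $d=Nm+1$, whose entries are
$$\frac{R-\Delta_r(X_i,A_{i,j},A_{i,0})}{2R}\qquad\text{and}\qquad1-\frac{\widehat{\mathcal L}(r)}{2R}.$$
Maximizing a nonnegative linear function of this vector is one training run over $\mathcal R$. Computing $\pi_t$ is one training run over $\Pi$, and $\tau_t$ can be taken in $\{0,RN\}$. Since $M\le N$, the running time is polynomial.

Up to a constant, $-\Phi(\pi_t,\tau_t;\cdot)$ is linear in this vector, with coefficients in $[0,2R^2N]$. By Lemma D.1, the average regret is at most $2R^2Nd\sqrt{2/T'}\le R/N$. Let $\mathbb E_t$ denote the mean over $r$ under the learner's distribution in round $t$. For every $\pi\in\Pi$ and $\tau\in[0,RN]$,
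$$\begin{aligned}
\min_r\Phi(\pi,\tau;r)&\le\frac1{T'}\sum_t\mathbb E_t\Phi(\pi,\tau;r)\le\frac1{T'}\sum_t\mathbb E_t\Phi(\pi_t,\tau_t;r)\\
&\le\frac1{T'}\sum_t\Phi(\pi_t,\tau_t;r^\star)+\frac RN\le\frac1{T'}\sum_tU(\pi_t,r^\star)+\eta+\frac RN .
\end{aligned}$$
The last step uses $\mathcal E(r^\star)\le0$ and (14).

Conversely, use (12)–(14) and minimize the resulting quadratic in $\mathrm{Err}(r)$. For $\tau>0$,
$$\min_r\Phi(\pi,\tau;r)\ge U(\pi,r^\star)-6R\sqrt{\frac{C^\pi}M}-\eta-\frac{8C^\pi e^R}\tau-2\zeta\tau .$$
Take $\tau=2\sqrt{C^\pi e^R/\zeta}$, which is at most $2R/\zeta\le RN$. With (13), we get
$$J_\beta(\pi)-\frac1{T'}\sum_tJ_\beta(\pi_t)\le8\sqrt{C^\pi e^R\zeta}+2\eta+\frac RN+6R\sqrt{\frac{C^\pi}M}.$$
Since $C^\pi\ge1$ and $R\le e^{R/2}$, the first three terms sum to at most $(8\sqrt2+25)\sqrt{C^\pi e^R\Lambda'/N}$. This constant is less than $40$. ∎

### B.2 Proof of Theorem 3.4: no realizability

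Fix $\pi$ and $c$. Write $w=\pi/q$, $\phi=(Y-r_\pi+R)/(3R)\in[0,1]$ and $v=w\phi/c$. Let
$$V(\pi)=\mathbb E_\pi[\phi]=\frac{J_\beta(\pi)+R}{3R}.$$
We have
$$\mathbb E_q[1+v]\le e^{V(\pi)/c},\qquad\mathbb E_q\Big[\frac1{1+v}\Big]\le\exp\Big(-\mathbb E_q\frac v{1+v}\Big),$$
and
$$c\,\mathbb E_q\frac v{1+v}=\mathbb E_\pi\frac\phi{1+v}\ge V(\pi)-\mathbb E_\pi\min\{1,w/c\}.$$
Apply Markov's inequality to $\prod_i(1+v_i)$ and to its reciprocal. There are at most $L$ values of $c$. So with probability at least $1-2L|\Pi|e^{-\Lambda}\ge1-\delta$, for all $\pi$ and $c$,
$$V(\pi)-\mathbb E_\pi\min\{1,w/c\}-\frac{2c\Lambda}Q\le\widehat V_c(\pi)\le V(\pi).$$
Since $c\le M$, inequality (3) gives
$$\mathbb E_\pi\min\{1,w/c\}\le\mathrm{Out}_C(\pi)+\frac Cc\,P\min\{w,M\}\le\mathrm{Out}_C(\pi)+\frac{2C}c.$$
By the choice of $\pi_{\rm out}$, for every $c$ in the grid,
$$V(\pi)-V(\pi_{\rm out})\le\mathrm{Out}_C(\pi)+\frac{2C}c+\frac{2c\Lambda}Q .$$

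If $CQ<\Lambda$, the claimed bound exceeds $2R$ and there is nothing to prove. Otherwise, let $c$ be the largest power of two not exceeding $\min\{M,\sqrt{CQ/\Lambda}\}$. The last two terms then sum to at most $4C/M+6\sqrt{C\Lambda/Q}$. Multiplying by $3R$ completes the proof. ∎

## C Lower bounds

### C.1 Proof of Proposition 3.8

(i) For $M\ge2$ and $y>0$, we have $\min\{y,M\}\ge2-1/y$. Take $y=\pi_{\rm data}/q$ and use $P(q/\pi_{\rm data})\le1$.

(ii) Let $|\mathcal A|=N$. Take $d$ rare prompts of probability $1/(2N)$ each, and one more prompt with the remaining mass. Let $\Pi$ consist of all deterministic policies that give a fixed response at the last prompt. Draw $\pi_{\rm data}$ uniformly from $\Pi$.

A rare prompt is unseen with probability at least $1/2$. In that case its response is uniform and independent of $q$, so $q$ gives it mass at most $2/N$ with probability at least $1/2$.

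The number of rare prompts whose response has mass at most $2/N$ is at most $d$ and has mean at least $d/4$. It is therefore at least $d/8$ with probability at least $1/7$. On that event,
$$P\min\{\pi_{\rm data}/q,M\}\ge\frac d{16N}\min\Big\{\frac N2,M\Big\}>2 .$$
Averaging over $\pi_{\rm data}$ yields a fixed instance. ∎

### C.2 Proof of Proposition 3.9

*The instances.* Let $\eta=e^{-1/\beta}$, and let $Z$ be the smallest multiple of $4$ with $Z\ge\eta^{-2}$. There is one prompt. The responses form two blocks $\mathcal A_1,\mathcal A_2$ of size $Z$, and $\pi_{\rm ref}$ is uniform. For $j=1,2$, let $\pi_j/\pi_{\rm ref}$ equal $2-\eta$ on $\mathcal A_j$ and $\eta$ elsewhere.

Draw $\theta\in\{1,2\}$ uniformly. Split $\mathcal A_{3-\theta}$ uniformly at random into sets $\mathcal B_0,\mathcal B_+,\mathcal B_-$ of sizes $Z/4$, $Z/4$ and $Z/2$. Define
$$\frac{\pi^\star}{\pi_{\rm ref}}=\begin{cases}1&\text{on }\mathcal A_\theta\cup\mathcal B_0,\\3-2\eta&\text{on }\mathcal B_+,\\\eta&\text{on }\mathcal B_-,\end{cases}\qquad r^\star=1+\beta\log\frac{\pi^\star}{\pi_{\rm ref}},$$
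$$\pi_{\rm data}=\frac{1-\eta}2\big(\mathrm{Unif}(\mathcal A_\theta)+\mathrm{Unif}(\mathcal B_0)\big)+\eta\,\pi_{\rm ref}.$$
Then $\pi^\star$ maximizes $J_\beta$, all boundedness conditions hold with $R=2$, and $C_\infty^{\pi_\theta}\le2$.

In case (i), let $\Pi=(\pi_{\rm ref},\pi_1,\pi_2,\pi^\star)$, with ties broken in this order. In case (ii), omit $\pi^\star$.

Let $\mathcal G$ be the event that all responses in the dataset lie in $\mathcal A_\theta\cup\mathcal B_0$. On $\mathcal G$, the policies $\pi^\star$ and $\pi_{\rm ref}$ agree on the dataset, so no call in case (i) returns $\pi^\star$. In both cases, the law of $\pi_{\rm out}$ on $\mathcal G$ depends only on the dataset.

*The loss.* Define
$$\mathrm{Loss}(\pi)=1+\beta\log3-J_\beta(\pi)\ge\pi(\mathcal B_-)+\beta\,\mathrm{KL}(\pi,\pi_{\rm ref})\ge0 .$$
The comparator has $\mathrm{Loss}(\pi_\theta)\le\beta\log6+\eta/4\le0.04$.

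Fix $\theta$ and a list $D$ of $2N$ distinct responses, $k$ of which lie in $\mathcal A_{3-\theta}$. On $\mathcal G$ every label is a fair coin. So, given $\theta$, the probability that $\mathcal G$ holds and the dataset equals $D$ is at least
$$(1-\eta)^{2N}(2Z)^{-(2N-k)}\Big(\frac2Z\Big)^k\prod_{i=0}^{k-1}\frac{Z/4-i}{Z-i}\ \ge\ (2Z)^{-2N}\Big(1-2N\eta-\frac{8N^2}Z\Big). \tag{15}$$
The right side does not depend on $\theta$ or $D$. Given this event, each response in $\mathcal A_{3-\theta}\setminus D$ lies in $\mathcal B_-$ with probability at least $1/2$.

Since $\pi_{\rm ref}(D)=N/Z\le\eta$, the data processing inequality gives $\beta\,\mathrm{KL}(\pi,\pi_{\rm ref})\ge\pi(D)-\beta\log2$ for every $\pi$. Averaged over the two values of $\theta$, the conditional expected loss is thus at least
$$\mathbb E\Big[\frac{1-\pi_{\rm out}(D)}4+\pi_{\rm out}(D)\Big]-\beta\log2\ge0.23 .$$

Distinct lists make up at least a fraction $1-N^2/Z$ of all lists. Moreover, $N\eta\le10^{-2}$ and $N^2/Z\le10^{-4}$. Summing (15) over $D$ therefore gives $\mathbb E\,\mathrm{Loss}(\pi_{\rm out})\ge0.97\cdot0.23>0.22$. The expected gap to $\pi_\theta$ exceeds $0.18>1/6$, and averaging yields a fixed instance. ∎

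## D Technical Results

The first lemma is online gradient ascent (Zinkevich, 2003) with the approximate projections of Kakade et al. (2009).

**Lemma D.1.** *Let $\mathcal V\subset[0,1]^d$ be finite, and suppose that an oracle maximizes $\langle\theta,v\rangle$ over $\mathcal V$ for any $\theta\ge0$. There is a deterministic learner that makes $O(T^2)$ oracle calls and plays explicit distributions $\lambda_t$ on $\mathcal V$, each determined by the past gains. For all gains $g_t\ge0$ with $\|g_t\|_2\le G$, it satisfies*
$$\max_{v\in\mathcal V}\sum_{t=1}^T\big\langle g_t,\,v-\mathbb E_{v'\sim\lambda_t}v'\big\rangle\le G\sqrt{2dT}.$$

*Proof.* Let $\mathcal V'$ consist of the vectors obtained from members of $\mathcal V$ by zeroing some coordinates. We can maximize $\langle\theta,\cdot\rangle$ over $\mathcal V'$ for any $\theta$: call the oracle with $\theta_+$, and zero the coordinates where $\theta<0$.

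The learner keeps a point $x_t$ as an explicit convex combination of members of $\mathcal V'$, starting from any member. It plays the same combination of the original vectors. Since $g_t\ge0$, it gains at least $\langle g_t,x_t\rangle$.

Let $\eta=\sqrt{d/(2T)}/G$ and $y=x_t+\eta g_t$. Starting from $x=x_t$, repeat the following step. Find $v\in\mathcal V'$ that maximizes $\langle y-x,v\rangle$. If $\langle y-x,v-x\rangle\le d/(4T)$, stop and set $x_{t+1}=x$. Otherwise replace $x$ by $x+(v-x)/(4T)$.

Each replacement lowers $\|y-x\|^2$ by at least $d/(16T^2)$. Its initial value is at most $d/(2T)$, so there are at most $8T$ replacements in each round.

At termination, every $v\in\mathcal V'$ satisfies
$$\begin{aligned}
\|x_{t+1}-v\|^2&\le\|y-v\|^2+2\langle y-x_{t+1},v-x_{t+1}\rangle\\
&\le\|x_t-v\|^2-2\eta\langle g_t,v-x_t\rangle+d/T .
\end{aligned}$$
Summing over $t$ gives $\sum_t\langle g_t,v-x_t\rangle\le d/\eta=G\sqrt{2dT}$. ∎

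**Lemma D.2 (multiplicative Chernoff bounds).** *Let $f$ take values in $[0,1]$, and let $\widehat P$ be the average over $n$ independent samples from $P$. For $\gamma\in(0,1]$ and $y>0$, each of the following fails with probability at most $e^{-y}$:*
$$\widehat Pf\le(1+\gamma)Pf+\frac y{\gamma n},\qquad Pf\le(1+\gamma)\Big(\widehat Pf+\frac y{\gamma n}\Big).$$

*Proof.* By convexity, $\mathbb E\,e^{\pm\gamma n\widehat Pf}\le\exp\big((e^{\pm\gamma}-1)\,n\,Pf\big)$. Apply Markov's inequality, and use $e^\gamma-1\le\gamma(1+\gamma)$ and $1-e^{-\gamma}\ge\gamma/(1+\gamma)$. ∎
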